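# Exact Simulation of Reversible Diffusions in Almost Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

General methods for simulating a stochastic differential equation (SDE) without bias advance the solution in short steps, so their cost grows at least linearly in the horizon $T$. We show that reversible diffusions can be simulated far faster. Given a uniformly elliptic reversible diffusion on $\mathbb R^d$ whose covariance and reversing density are Lipschitz and bounded above and below, we generate $X(T)$ exactly, from point evaluations of the coefficients, in expected time $(\log T)^{O(\log\log\log T)}$. No periodicity, stationarity, or separation of scales is assumed. For $d\ge2$, we prove that this bound is optimal up to the constant in the exponent, even for unbiased estimation of a single bounded payoff. The main tool is a form of unbiased estimation for linear operators that permits variance reduction between successive compositions.

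## 1 Introduction

The efficiency of an unbiased Monte Carlo estimator is measured by the product of its variance and its expected cost. Rhee and Glynn (2015) showed that this product can be made finite for multi-dimensional SDEs, by randomizing the level in the multilevel method of Giles (2008); see also McLeish (2011). It remains to ask how large the product must be. The levels are time discretizations, which become accurate only once the step resolves the coefficients. If the coefficients vary over distances of order $1/\Lambda$, a path on $[0,T]$ then takes about $\Lambda^2T$ steps. This paper asks whether one must pay for these steps in order to eliminate bias.

We study solutions of

$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t),\qquad \mu=\rho^{-1}\operatorname{div}a,\quad \sigma=(2a/\rho)^{1/2},\tag{1}$$

where $B$ is a $d$-dimensional Brownian motion, $\rho$ is a positive function, and $a$ is a field of positive definite matrices. The generator is $\mathcal L=\rho^{-1}\nabla\cdot(a\nabla)$, the general form for a diffusion that is reversible with respect to $\rho(x)dx$. We require $\rho$ and $a$ to be $\Lambda$-Lipschitz and bounded above and below. Examples include the Langevin equation $dX=-\nabla V(X)dt+\sqrt2\,dB$ in any bounded Lipschitz potential, and driftless equations with a scalar Lipschitz volatility bounded away from $0$ and $\infty$.

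Two bodies of earlier work bear on the question. The first is exact simulation. Beskos and Roberts (2005) treated scalar equations, and Blanchet and Zhang (2020) treated multi-dimensional ones at infinite expected cost. Blanchet, Jin, and Liu (2026) obtained an expected cost linear in $T$ for uniformly elliptic equations with bounded $C^1$ coefficients. They also proved that linear growth is minimax optimal over their class, which allows general time- and state-dependent drifts.

The second is multiscale computation. In periodic or stationary random media, one can replace $X$ by a homogenized Brownian motion, whose covariance can be estimated efficiently (Mourrat 2019). This introduces bias, and a general medium need not homogenize. For arbitrary coefficients, Bebendorf and Hackbusch (2003) showed that the elliptic solution operator is approximately of low rank at each scale, but building their representation requires the whole coefficient field. Balazi, Deiml, and Peterseim (2026) propose quantum subroutines to reduce the fine-scale cost.

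We show that $X(T)$ can be generated *exactly* at expected cost

$$L^{C\log\log L},\qquad L\approx\log(\Lambda^2T).$$

This grows more slowly than every power of $\Lambda^2T$. The output is a true sample, so $f(X(T))$ is an unbiased estimator with square root convergence for every square integrable payoff. We know of no earlier exact sampler for this class whose cost is sublinear in $T$. We also show that the factor $\log\log L$ in the exponent is necessary when $d\geq 2$.

Section 2 states the main theorem and reduces it to unbiased estimation of the transition density. Section 3 develops unbiased estimation for operators, Section 4 applies it to elliptic equations, and Section 5 constructs the density estimator. Section 6 proves the lower bound, and Section 7 discusses the scope of the results.

## 2 Exact Simulation from Unbiased Density Estimates

Fix $d\ge1$ and $\kappa>1$. Let $\mathcal M(\Lambda)$ be the set of $\Lambda$-Lipschitz pairs $(\rho,a)$ on $\mathbb R^d$ such that $a(x)$ is symmetric, and $\rho(x)$ and the eigenvalues of $a(x)$ lie in $[1/\kappa,\kappa]$. For such a model, (1) has a unique solution in law. Its semigroup $P_t$ is generated by the self-adjoint operator $\mathcal L$ on $L^2(\rho\,dx)$. The rescaled process $X(r^2\,\cdot)/r$ corresponds to the model $(\rho,a)(r\,\cdot)\in\mathcal M(r\Lambda)$.

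We charge one unit for evaluating $(\rho,a)$ at a point, for generating a uniform random variable (rv), and for each arithmetic operation, comparison, integer part, or elementary function of real numbers. There is no preprocessing. The letters $c$ and $C$ denote positive constants that depend only on $(d,\kappa)$ and may change from line to line. Algorithms may use these constants. Put

$$L\triangleq\max\{16,\log(\Lambda^2T)\}.$$

**Theorem 1.** *There is an algorithm that, given $\Lambda$, $T>0$, $x\in\mathbb R^d$ and access to any model in $\mathcal M(\Lambda)$, returns a rv having exactly the law of $X(T)$ given $X(0)=x$. Its expected cost is at most $L^{C\log\log L}$.*

By the Markov property, the values of $X$ at any $n$ times in $[0,T]$ can be generated jointly at $n$ times this cost. Theorem 1 rests on the following estimator of the transition density $p_t(x,y)$, whose construction occupies Sections 3–5.

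**Theorem 2.** *For $0<t\le T$ and $x,y\in\mathbb R^d$, one can generate, at expected cost at most $L^{C\log\log L}$, a real rv $Z$ with $\mathbf EZ=t^{d/2}p_t(x,y)$ and $|Z|\le L^C$.*

We need two known results. The first goes back to Nash (1958) and Aronson (1967); for non-constant $\rho$, see Porper and Eidel'man (1984) and Saloff-Coste (1992). Its constants do not depend on $\Lambda$.

**Result 1.** *The density $p_t(x,y)$ is jointly continuous, $\rho(x)p_t(x,y)=\rho(y)p_t(y,x)$, and*

$$c\,t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}.\tag{2}$$

*There is $\beta=\beta(d,\kappa)\in(0,1)$ such that, for $1/2\le t\le1$,*

$$|p_t(x,y)-p_t(x',y)|\le C|x-x'|^\beta\big(e^{-c|x-y|^2}+e^{-c|x'-y|^2}\big).\tag{3}$$

A *$p$-coin* is a Bernoulli rv with mean $p$.

**Result 2** (Huber 2016). *Let $b>1$ and $0<\epsilon<1$ be known. From independent $p$-coins, where $p$ is unknown and $bp\le1-\epsilon$, one can generate a $bp$-coin with $O(b/\epsilon)$ expected tosses and operations.*

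The lower bound in (2) lets us turn $Z$ into a coin when $x$ and $y$ are close. For distant pairs, we use the midpoint recursion of Blanchet, Jin, and Liu (2026) with a different envelope.

*Proof of Theorem 1.* Let $\mathcal E_t(z)=C_0t^{-d/2}e^{-|z|_1/\sqrt t}$, where $|\cdot|_1$ is the $\ell^1$ norm. By (2), we can choose $C_0$ so that

$$\theta(t,x,y)\triangleq p_t(x,y)/\mathcal E_t(y-x)\le1/2.$$

With $u=(y-x)/\sqrt t$, direct integration gives

$$r(u)\triangleq\frac{(\mathcal E_{t/2}*\mathcal E_{t/2})(y-x)}{\mathcal E_t(y-x)}=2^dC_0\prod_{i=1}^d\big(|u_i|+2^{-1/2}\big)e^{-(\sqrt2-1)|u_i|}.$$

Fix $M$ so that $r(u)\le1/4$ for $|u|>M$. We construct a $\theta(t,x,y)$-coin for every $t\le T$.

Suppose first that $|u|\le M$. Then $\theta\ge c$ by (2), and Theorem 2 supplies an unbiased estimator $Z'$ of $\theta$ with $|Z'|\le s=L^C$. Comparing a uniform rv with $(1-Z'/s)/2$ gives a $(1-\theta/s)/2$-coin. As in the subtraction procedure of Nacu and Peres (2005), double its mean by Result 2, with $\epsilon=c/s$, and take the complement. This is a $(\theta/s)$-coin. A second application, with $b=s$ and $\epsilon=1/2$, gives a $\theta$-coin. On average, at most $Cs^2$ copies of $Z'$ are used.

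Suppose next that $|u|>M$. Let $Y$ have density proportional to $\mathcal E_{t/2}(\cdot-x)\mathcal E_{t/2}(y-\cdot)$. Its coordinates are independent with piecewise exponential densities, so it can be generated at cost $C$. The Chapman–Kolmogorov equation reads

$$\theta(t,x,y)=r(u)\,\mathbf E\big[\theta(t/2,x,Y)\,\theta(t/2,Y,y)\big].\tag{4}$$

Accordingly, return $0$ with probability $1-r(u)$. Otherwise, draw $Y$ and return the product of two recursive calls, made independently given $Y$.

Each call makes at most $1/2$ further calls on average, so the expected total number of calls is at most $2$. Let $\delta$ be the supremum over $(t,x,y)$ of the absolute difference between the mean output and $\theta$. This difference vanishes when $|u|\le M$, and (4) bounds it by $\delta/2$ otherwise. Hence $\delta=0$.

Finally, propose $y$ with density proportional to $\mathcal E_T(y-x)$ and accept it with a $\theta(T,x,y)$-coin. The accepted point has density $p_T(x,\cdot)$, and the mean number of proposals is $2^dC_0$. Wald's identity gives the cost bound. □

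## 3 Two-Way Samplers and an Averaging Idea

We shall express the density through long products of operators. When unbiased estimators of the factors are composed, their second moment bounds multiply. This section provides a way of reducing these bounds again.

Each space below is a single point, $\mathbb Z^d$, or finitely many copies of $\mathbb R^d$. We write $dx$ for the associated counting or Lebesgue measure. Vectors in $L^2$ are regarded as operators defined on $\mathbb C$, and numbers as operators from $\mathbb C$ to itself.

A *sampler* for $A:L^2(\mathcal Y)\to L^2(\mathcal X)$ consists of two randomized procedures, either of which may return nothing. The *row procedure* takes $x$ and returns a pair $(y,W)\in\mathcal Y\times(\mathbb C\setminus\{0\})$ with sub-probability law $\mathsf P(x;\cdot)$. The *column procedure* takes $y$ and returns a pair $(x,W)$ with sub-probability law $\mathsf Q(y;\cdot)$. The sampler has *size* $s$ if

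$$|W|^2\,dx\,\mathsf P(x;dy,dW)=dy\,\mathsf Q(y;dx,dW)\tag{5}$$

and, for each $f\in L^2$,

$$Af(x)=s\int Wf(y)\,\mathsf P(x;dy,dW)\quad\text{for a.e. }x.\tag{6}$$

It has *cost* $w\ge1$ if both procedures have expected cost at most $w$ on every input. Equation (5) gives $\int\mathbf E_x|Wf(y)|^2dx\le\|f\|^2$. Thus (6) converges absolutely almost everywhere, and $\|A\|\le s$. The definition is close to the path sampling of Stahlke (2014) and, for vectors, to the sample-and-query access of Tang (2019).

Call a function *explicit* if it can be evaluated at cost $C$. We use the following rules.

**(R1) Adjoints.** Exchanging the two procedures and replacing $W$ by $1/W$ gives a sampler for $A^*$ of the same size. This follows from (5) and $\overline W/|W|^2=1/W$.

**(R2) Products.** Run the row procedures in succession and multiply the weights. Do the same with the column procedures, in the opposite order. Applying (5) to each factor in turn verifies (5) for the product. Sizes multiply and costs add, apart from constant overhead per factor.

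**(R3) Sums and integrals.** A size can be increased by returning nothing with a suitable probability, and a scalar factor can be absorbed into the size and the phase of $W$. If $A=\int A_v\,m(dv)$ and $A_v$ has size $s_v$, let both procedures first draw $v$ from the law proportional to $s_v\,m(dv)$. The result has size $\int s_v\,m(dv)$. Its cost is the mean cost under this law, plus the cost of drawing $v$.

**(R4) Elementary operators.** The following have cost $C$.

- Multiplication by an explicit function bounded by $b$ has size $b$. Keep the input point with probability equal to the modulus divided by $b$, and let $W$ be the phase.
- An explicit integral kernel that is bounded by $b$ and vanishes for $|x-y|>r$ has size $Cbr^d$. Propose a uniform point in a cube about the input and accept it in the same way. A kernel acting in one coordinate has size $Cbr$. Matrix-valued kernels and multipliers are sums over their entries.
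- Translations and the unitary dilations $U_\nu f=\nu^{d/2}f(\nu\,\cdot)$ have deterministic samplers of size $1$.
- An explicit unit vector $g$, for which the density $|g|^2$ can be sampled at cost $C$, has size $1$, with $W=g(x)$. The same construction applies to the map sending the basis vectors of $\ell^2(\mathbb Z^d)$ to the normalized indicators of a lattice of disjoint cubes.

**(R5) Numbers.** If a number $A$ has a sampler of size $s$, then it has an unbiased estimator bounded by $s$. Run one of the two procedures, chosen by a fair coin, and return $2sW/(1+|W|^2)$, or $0$ if there is no output. By (5), $W$ has law $\frac12(1+|W|^2)\mathsf P$, so the mean is $A$. This is the balance heuristic of Veach and Guibas (1995).

The next proposition is the key step. For operators with disjointly supported columns, it brings the size down to the order of the norm.

**Proposition 1.** *Let $A:\ell^2(I)\to L^2(\mathcal X)$, where $I$ is $\mathbb Z^d$ or a point. Suppose that $n:\mathcal X\to I$ is explicit and that, for every $i\in I$, the column $Ae_i$ vanishes outside $n^{-1}(i)$ and has norm at most $1$. If $A$ has a sampler of size $s\ge1$ and cost $w$, then it has one of size $2$ and cost $Cs^4w$.*

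*Proof.* We may assume that $s>2$. In both procedures, discard outcomes for which the index is not $n(x)$. This preserves (5) and (6). Let $K(x,\cdot)$ be the law of the row weight, counted as $0$ when there is no output.

Put $M=\lceil s^2\rceil$. On input $x$, the new row procedure draws $W_1,\dots,W_M$ independently from $K(x,\cdot)$. It returns $n(x)$ with weight

$$W'=\frac{s}{2M}\sum_{k=1}^MW_k,$$

or nothing if $W'=0$. Then (6) holds with size $2$. Splitting the second moment into squared mean and variance, and using (5), we get

$$m_i\triangleq\int_{n^{-1}(i)}\mathbf E_x|W'|^2\,dx\le\frac14\Big(\|Ae_i\|^2+\frac{s^2}M\Big)\le\frac12.$$

The new column procedure must generate the measure $|W'|^2\,\mathbf P_x(dW')\,dx$ on $n^{-1}(i)$, whose total mass is $m_i$.

Define a *trial* as follows. Run the old column procedure to obtain $(x,W_1)$, and fail if it returns nothing. Draw $W_2,\dots,W_M$ from $K(x,\cdot)$, and accept $(x,W')$ with probability

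$$\frac{|\sum_kW_k|^2}{M\sum_k|W_k|^2}\le1.$$

By (5), the proposal has law $|W_1|^2\prod_kK(x,dW_k)\,dx$. Both $W'$ and the acceptance probability are symmetric in the $W_k$'s, so we may replace $|W_1|^2$ by $M^{-1}\sum_k|W_k|^2$. The accepted output therefore has law $4s^{-2}|W'|^2\,\mathbf P_x(dW')\,dx$. In particular, a trial succeeds with probability $p=4m_i/s^2$.

Use Result 2, with $b=s^2/4$ and $\epsilon=1/2$, to toss an $m_i$-coin. If it shows $0$, return nothing. Otherwise, run fresh trials until one succeeds and return its output. This gives the required measure. The second stage uses $m_i/p=s^2/4$ trials on average, or none if $p=0$. Thus $O(s^2)$ trials are used on average, each of expected cost $O(Mw)$. □

Call an operator *fast* if we have a sampler for it of size at most $L^C$ and cost at most $L^{C\log\log L}$. Sums and products of a bounded number of fast operators are fast. Infinite series are handled by the single-term randomization of Rhee and Glynn (2015).

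**Proposition 2.** *Let $q\in(0,1)$ be a constant. Suppose that $A_k$ has size $((k+2)L)^C$ and cost $((k+2)L)^{C\log(k+2)}L^{C\log\log L}$ for each $k\ge0$. Then $\sum_kq^kA_k$ is fast.*

*Proof.* Increase the size of $A_k$ to $C'L^Cq^{-k/2}$ and apply (R3). The index is then geometric with ratio $q^{1/2}$, and the size is polynomial in $L$. The cost bound follows from $L^{C\log(k+2)}=(k+2)^{C\log L}$ and the estimates

$$\sup_k q^{k/4}(k+2)^{C\log L}\le(C'\log L)^{C\log L},\qquad \sum_kq^{k/4}(k+2)^{C\log(k+2)}<\infty.\qquad\square$$

## 4 Sampling the Solution Operator of an Elliptic Equation

Write $Du=(u,\nabla u)$ and $\iota f=(f,0)$, both with values in $\mathbb C^{1+d}$. Then $D^*D=1-\Delta$, and $\Gamma\triangleq D(1-\Delta)^{-1}D^*$ is an orthogonal projection. Its Fourier symbol is $\zeta\zeta^*/|\zeta|^2$, where $\zeta=(1,i\xi)$.

**Proposition 3.** *Let $\mathcal A$ be an explicit field of complex $(1+d)\times(1+d)$ matrices with Lipschitz constant at most $Ce^L$. Suppose that $\|\mathcal A(x)\|\le C$ and $\operatorname{Re}v^*\mathcal A(x)v\ge c|v|^2$ for all $x$ and $v$. Then $D(D^*\mathcal AD)^{-1}$, acting on $L^2(\mathbb R^d)$, is fast.*

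The proof, given at the end of this section, expands the solution around a constant medium, as in Moulinec and Suquet (1998). We first need a decomposition of $\Gamma$ into positive pieces of finite range; compare Bauerschmidt (2013).

Let $\phi(z)=c_0(1-|z|^2)_+^4$ on $\mathbb R^{d+1}$. Its Fourier transform is a real function $\hat\phi$ of the radius, and we choose $c_0$ so that $\int_0^\infty\hat\phi(u)^2u\,du=1$. For $x\in\mathbb R^d$, set

$$\varphi_r(x)=r^{-d}\int_{\mathbb R}\phi(x/r,u)\cos(ru)\,du,\qquad\psi_r=rD\varphi_r.$$

These functions are explicit and vanish for $|x|>r$. Since $\phi\in C^3$, integration by parts in $u$ gives $|\nabla^j\varphi_r|\le Cr^{-d-j}(1+r)^{j-3}$ for $j\le2$. Hence

$$|\varphi_r|+|\psi_r|+r|\nabla\psi_r|\le\frac{Cr^{-d}}{1+r}.\tag{7}$$

Let $\Psi_r$ be convolution with $\psi_r$. It has size $C/(1+r)$ and symbol $r\zeta\hat\phi(r|\zeta|)$. Consequently,

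$$\Gamma_{\epsilon,r}\triangleq\int_\epsilon^r\Psi_t\Psi_t^*\,\frac{dt}t$$

satisfies $0\le\Gamma_{\epsilon,r}\le\Gamma$, and $\Gamma_{\epsilon,\infty}\to\Gamma$ strongly as $\epsilon\to0$. Moreover, $\Gamma_{\epsilon,r}$ enlarges supports by at most $2r$. For $0<\epsilon\le1$, put $\ell=2+\log(1/\epsilon)$. Drawing $t>\epsilon$ with density proportional to $1/(t(1+t))$ gives a sampler for $\Gamma_{\epsilon,r}$ of size $C\ell$ and cost $C$.

Composing $k$ such samplers would give size $(C\ell)^k$. Proposition 1 allows us to do much better, through a halving recursion in the spirit of Savitch (1970).

**Proposition 4.** *Let $\chi$ be an explicit matrix field with $\|\chi(x)\|\le1$. For $k\ge0$ and $\epsilon\le r\le\infty$, the operator $H_k(r)\triangleq\chi(\Gamma_{\epsilon,r}\chi)^k$ has a sampler of size $C(k+1)^{d+1}\ell$ and cost $((k+2)\ell)^{C\log(k+2)}$.*

*Proof.* We use induction on $k$, simultaneously for all $r$. The case $k=0$ is (R4). For $k\ge1$, differentiation in $r$ gives

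$$H_k(r)=\sum_{i+j=k-1}\int_\epsilon^rH_i(t)\Psi_t\Psi_t^*H_j(t)\,\frac{dt}t.$$

Put $h=4kt$, and define $\Theta=\Theta_{t,y}$ on $\ell^2(\mathbb Z^d)$ by $\Theta e_n=\psi_t(\cdot-y-hn)$. Then $\Psi_t\Psi_t^*=\int_{[0,h)^d}\Theta\Theta^*dy$, so

$$H_k(r)=\sum_{i+j=k-1}\int_\epsilon^r\int_{[0,h)^d}\big(H_i(t)\Theta\big)\big(H_j(t)^*\Theta\big)^*\,dy\,\frac{dt}t.\tag{8}$$

Each column of $\Theta$ is a bounded function times the normalized indicator of a cube of side $2t$. By (7) and (R4), $\Theta$ has cost $C$ and size $b_t\triangleq Ct^{-d/2}/(1+t)$.

Since $\|H_i(t)\|\le1$, the columns of $H_i(t)\Theta$ have norm at most $b_t$. The $n$'th column is supported within distance $(2i+1)t<h/2$ of $y+hn$. Proposition 1 therefore applies to $H_i(t)\Theta/b_t$, and likewise to $H_j(t)^*\Theta/b_t$, once we have initial samplers for them.

For $1\le i\le k-1$, write $H_i(t)=H_{i'}(t)\Gamma_{\epsilon,t}H_{i''}(t)$ with $i',i''\le\lfloor k/2\rfloor$. Let $w_k$ bound the cost in all degrees up to $k$. The induction hypothesis, (R1), and (R2) give initial samplers of size $((k+2)\ell)^C$ and cost $Cw_{\lfloor k/2\rfloor}$. After Proposition 1 is applied, each of the two factors in (8) has size $2b_t$. By (R3), $H_k(r)$ has size at most

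$$k\int_\epsilon^\infty(4kt)^d\,4b_t^2\,\frac{dt}t\le Ck^{d+1}\int_\epsilon^\infty\frac{dt}{t(1+t)}\le Ck^{d+1}\ell.$$

The constant here does not involve the one in the induction hypothesis, so the size bound closes. The costs satisfy $w_k\le((k+2)\ell)^Cw_{\lfloor k/2\rfloor}$. Iterating at most $1+\log_2k$ times finishes the proof. □

It remains to account for the scales below $\epsilon$ without bias. This is the only use of the Lipschitz constant in the algorithm.

*Proof of Proposition 3.* After multiplying $\mathcal A$ by a small positive constant, we have $\|I-\mathcal A(x)\|\le q$ for a constant $q\in(0,1)$. Put $\chi=(I-\mathcal A)/q$, and let $\Lambda_1=Ce^L\ge1$ bound its Lipschitz constant. The equation $D^*\mathcal ADu=f$ gives $Du=\Gamma\iota f+q\Gamma\chi Du$. Thus

$$D(D^*\mathcal AD)^{-1}=\sum_{k\ge0}q^kG_k,\qquad G_k=\Gamma(\chi\Gamma)^k\iota.\tag{9}$$

Let $G_k^\epsilon$ be obtained by replacing each $\Gamma$ by $\Gamma_{\epsilon,\infty}$. It converges strongly to $G_k$ as $\epsilon\to0$. It is also the integral over $(\epsilon,\infty)^{k+1}$, with respect to $\prod_i dr_i/r_i$, of

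$$\Psi_{r_k}\big(\Psi_{r_k}^*\chi\Psi_{r_{k-1}}\big)\cdots\big(\Psi_{r_1}^*\chi\Psi_{r_0}\big)\Psi_{r_0}^*\iota.\tag{10}$$

Write $\tilde r=\min(r,1/\Lambda_1)$. We claim that $\Psi_t^*\chi\Psi_r$ has cost $C$ and size

$$\frac C{1+r}\min(1,\tilde t/\tilde r).\tag{11}$$

If $\tilde t\ge\tilde r$, this follows from (R2). Otherwise $t=\tilde t<\tilde r\le\min(r,1)$, and we split $\psi_t=(t\varphi_t,0)+(0,t\nabla\varphi_t)$. The first part contributes size $Ct/(1+r)$. The second has integral zero, so its contribution is

$$\int(0,t\nabla\varphi_t(y))^*(\tau_y-I)\chi\Psi_r\,dy,$$

where $\tau_yf=f(\cdot+y)$. For $|y|\le t$, the operator $(\tau_y-I)\chi\Psi_r$ has an explicit kernel of range $2r$. By (7), this kernel is bounded by $Ct(\Lambda_1+1/r)r^{-d}/(1+r)$. Rules (R3) and (R4) now give (11).

The last factor $\Psi_{r_0}^*\iota$ is convolution with $r_0\varphi_{r_0}$, so it has size $C\min(r_0,1)\le C\Lambda_1\tilde r_0$. Multiply the bounds (11), letting the ratios telescope up to the index of the smallest $\tilde r_i$. This shows that (10) has size

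$$C^{k+2}\Lambda_1\,\big(\min_i\tilde r_i\big)\prod_{i=0}^k(1+r_i)^{-1}.$$

On the set where $\min_ir_i\le\epsilon$, this is at most

$$C^{k+2}\Lambda_1\epsilon^{1/2}\prod_{i=0}^k\min\big(r_i^{1/(2k+2)},1/r_i\big).$$

Each factor in the product has integral $2k+3$ against $dr_i/r_i$ and can be sampled by inversion. The integral of (10) over this set therefore converges absolutely, and must equal $G_k-G_k^\epsilon$. It has a sampler of cost $C(k+1)$ and size $C^{k+2}(2k+3)^{k+1}\Lambda_1\epsilon^{1/2}$.

Choose $\epsilon=\epsilon_k$ to make this size $1$. Then $\ell\le CL(k+2)^2$. We have $G_0^\epsilon=\Gamma_{\epsilon,\infty}\iota$, and $G_k^\epsilon=\Gamma_{\epsilon,\infty}H_{k-1}(\infty)\Gamma_{\epsilon,\infty}\iota$ for $k\ge1$. By Proposition 4, the $G_k$'s satisfy the hypotheses of Proposition 2, and the result follows from (9). □

## 5 Estimating the Transition Density

Until the last step of this section, we consider models with Lipschitz constant at most $e^L$. Let

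$$g(x)=\prod_{i=1}^d2^{-1/2}\operatorname{sech}x_i.$$

Then $\pi(dx)=g(x)^2dx$ is a product of logistic laws, so the vector $g$ has size $1$ by (R4). Also, $g(x)/g(y)\le e^{|x-y|_1}$. By (2), the operator $\tilde P\triangleq gP_{3/4}g^{-1}$ is bounded on $L^2(\mathbb R^d)$.

**Proposition 5.** *The operator $D\tilde P$ is fast.*

*Proof.* Let $\mathcal C$ consist of the arc $\{|\lambda|=\lambda_0,\ |\arg\lambda|\le2\pi/3\}$ and the two radial rays from its ends to infinity, where $\lambda_0\ge1$ is a constant chosen below. The spectral theorem gives

$$P_{3/4}=\frac1{2\pi i}\int_{\mathcal C}e^{3\lambda/4}(\lambda-\mathcal L)^{-1}d\lambda.\tag{12}$$

Take $f\in L^2$ with compact support, and put $v=g(\lambda-\mathcal L)^{-1}(f/g)\in H^1$. Let $b=-\nabla g/g=(\tanh x_i)_{i\le d}$. Testing the resolvent equation against $gw$ yields

$$\int\lambda\rho v\bar w+a(\nabla v+bv)\cdot(\nabla\bar w-b\bar w)\,dx=\int\rho f\bar w\,dx,\qquad w\in H^1.$$

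Write $\lambda=\nu^2e^{i\vartheta}$ with $\nu>0$. After dilation, this equation becomes

$$Dv=\operatorname{diag}(\nu^{-2},\nu^{-1}I)\,U_\nu\,D(D^*\mathcal AD)^{-1}\,U_\nu^{-1}\rho f,\tag{13}$$

where

$$\mathcal A(x)=\begin{pmatrix}e^{i\vartheta}\rho-\nu^{-2}b^{\mathsf T}ab&-\nu^{-1}b^{\mathsf T}a\\ \nu^{-1}ab&a\end{pmatrix}(x/\nu).$$

The Hermitian part of $e^{-i\vartheta/2}\mathcal A$ is at least $1/(2\kappa)-C/\nu$. For large $\lambda_0$, Proposition 3 shows that the operator in (13) is fast, uniformly on $\mathcal C$. The measure $|e^{3\lambda/4}d\lambda|$ is dominated by a constant multiple of a mixture of uniform and exponential laws. Hence (R3) applies to the contour integral. By (12), the resulting operator equals $D\tilde P$ on compactly supported functions, and therefore on $L^2$, since $D$ is closed. □

Proposition 5 allows the process to start from a density. To start from a point, we pass through a sequence of finer and finer scales. The Hölder estimate (3) makes their contributions decay geometrically, and Proposition 1 keeps the cost of reaching them subexponential.

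*Proof of Theorem 2.* We work in $\mathcal H=L^2(\pi)$ and identify it with $L^2(\mathbb R^d)$ through the unitary map $f\mapsto gf$. Samplers always refer to the latter space.

*Step 1: a telescoping series.* Let $P^{(n)}$ be the semigroup of the model $(\rho,a)(2^{-n}\cdot)$, and define

$$Sf(x)=f(x/2),\qquad Jf=f-\pi f,\qquad Z_n=SP^{(n)}_{3/4},\qquad R_n=2^\beta JZ_n.$$

For any sequence of operators, write $R_{[i,n)}=R_{n-1}\cdots R_i$, with the empty product equal to $I$. Scaling gives $P^{(n+1)}_{4t}S=SP^{(n)}_t$, so $Z_{[i,i+k)}=S^kP^{(i)}_{1-4^{-k}}$. Since $Z_n1=1$, we have $JZ_nJ=JZ_n$. Therefore

$$R_{[i,i+k)}=2^{\beta k}JS^kP^{(i)}_{1-4^{-k}},\qquad k\ge1.$$

By (3) and the Cauchy–Schwarz inequality, for $1/2\le t\le1$,

$$|P^{(i)}_tf(x)-P^{(i)}_tf(0)|\le C|x|^\beta\|f\|_{\mathcal H}/g(x).$$

Now $g(2^{-k}x)\ge g(x/2)$, and $|x|^\beta/g(x/2)$ belongs to $\mathcal H$. As $J$ is an orthogonal projection that annihilates constants, it follows that

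$$\|R_{[i,n)}\|\le C\qquad\text{for all }i\le n.\tag{14}$$

For bounded $f$, continuity gives $\pi Z_{[0,n)}f\to P_1f(0)$. Taking successive differences, we obtain

$$P_1f(0)=\pi f+\sum_{n\ge0}2^{-\beta n}\,\pi Z_nJR_{[0,n)}f.\tag{15}$$

Both sides are continuous on $\mathcal H$, so (15) holds for all $f\in\mathcal H$.

*Step 2: splitting off a finite-rank part.* On $L^2(\mathbb R^d)$, we have $J=I-gg^*$ and

$$Z_n=U_{1/2}\,\omega\,\tilde P^{(n)},\qquad\omega(y)=2^{d/2}g(2y)/g(y)\le Ce^{-|y|_1}.$$

By Proposition 5, the operators $D\tilde P^{(n)}$ have fast samplers of a common size $s=L^C$. In particular, $Z_n$ is fast.

Let $1/\eta$ be a positive integer, and let $\Pi=\Pi_1\cdots\Pi_d$ average over the cubes of the grid $\eta\mathbb Z^d$, where $\Pi_i$ averages in coordinate $i$. For $v\in H^1(0,\eta)$,

$$v(x)-\frac1\eta\int_0^\eta v=\int_0^\eta\Big(\frac y\eta-\mathbb I(y>x)\Big)v'(y)\,dy.$$

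The kernel is bounded by $1$. Thus $I-\Pi_i$ is $\partial_i$ followed by an operator of size $C\eta$ and cost $C$. Since $I-\Pi=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)$, the operator $(I-\Pi)\tilde P^{(n)}$ has size $C\eta s$.

Let $Q$ range over the $(2/\eta^2)^d$ grid cubes in $[-1/\eta,1/\eta]^d$, and let $e_Q$ be their normalized indicators. Outside this box, $\omega\le C\eta$. Consequently,

$$R_n=E_n+\sum_Qu_Q\,e_Q^*\tilde P^{(n)},\qquad u_Q=2^\beta JU_{1/2}\,\omega e_Q,$$

where $E_n$ has size $C\eta s$ and cost $L^{C\log\log L}$. Each $u_Q$ has size and cost $C$. Choose $1/\eta=\lceil Cs\rceil$, so that $E_n$ has size $1$. The number of cubes is then at most $L^C$.

*Step 3: long products.* Telescoping gives

$$R_{[i,n)}=E_{[i,n)}+\sum_{j=i}^{n-1}\sum_Q\big(R_{[j+1,n)}u_Q\big)\big(e_Q^*\tilde P^{(j)}E_{[i,j)}\big).\tag{16}$$

We construct samplers by induction on $k=n-i$. By (14), each vector $R_{[j+1,n)}u_Q$ has norm at most $C$. Split $R_{[j+1,n)}$ into two products of length at most $\lfloor k/2\rfloor$ to obtain an initial sampler for this vector. Then reduce its size to a constant by Proposition 1, with $I$ a point.

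All products of the $E_j$'s have size $1$, so (16) has size at most $kL^C$, whatever the sizes of the initial samplers. It follows in turn that the initial sizes are at most $((k+2)L)^C$. If $w_k$ bounds the cost for lengths up to $k$, then $w_0\le C$ and

$$w_k\le((k+2)L)^C\big(w_{\lfloor k/2\rfloor}+L^{C\log\log L}\big).$$

Proposition 2 now applies to (15). On $L^2(\mathbb R^d)$, the left side of (15) is the inner product with $p_1(0,\cdot)/g$. Taking the adjoint and multiplying by $g$, we find that the vector $p_1(0,\cdot)$ is fast. By translation, so is $p_1(x,\cdot)$ for every $x$.

*Step 4: the density.* Given a model in $\mathcal M(\Lambda)$ and $t\le T$, rescale by $r=\sqrt{t/2}$. The time becomes $2$, and the Lipschitz constant is at most $e^L$. By reversibility,

$$p_2(x,y)=\rho(y)\int p_1(x,z)\,\rho(z)^{-1}p_1(y,z)\,dz.$$

This number is a product of fast operators. Apply (R5), take the real part, and undo the scaling. □

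## 6 Optimality of the Running Time

We now show that even an approximate answer for one smooth payoff is as expensive as in Theorem 1. Let $X(0)=0$ and

$$\alpha=\mathbf E\cos\big(X_1(T)/\sqrt T\big).$$

**Theorem 3.** *Let $d\ge2$, and let $L$ be sufficiently large. Suppose that an adaptive randomized algorithm estimates $\alpha$ to within $1/L$ with probability at least $3/4$, for every model in $\mathcal M(\Lambda)$. Then, for some model, it makes at least $L^{c\log\log L}$ coefficient evaluations on average.*

An unbiased estimator with variance at most $v>0$ achieves this accuracy with $\lceil4vL^2\rceil$ replications. Hence, if its expected cost is at most $w$ over the class, then $w(1+v)\ge L^{c\log\log L}$, with a smaller $c$. An exact sampler has $v\le1$, so Theorem 1 is optimal up to the constant in the exponent.

The proof uses hierarchical laminates, a classical construction for which we refer to Milton (2002), and two further results. For a partial Boolean function $F$, let $\mathsf R(F)$ be the least number of input bits that a randomized algorithm must read, in the worst case, to compute $F$ with error probability at most $1/3$ on its domain. The composition $F\circ G$ applies $G$ to disjoint blocks of bits and $F$ to the results.

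**Result 3** (Gavinsky et al. 2019, Corollary 1, combined with majority voting). *For partial Boolean functions, $\mathsf R(F\circ G)\ge c\,\mathsf R(F)\sqrt{\mathsf R(G)}$, with an absolute constant $c$.*

**Result 4** (Geng and Shen 2020, Corollary 1.4). *Let $\rho=1$, and let $a$ be $1$-periodic with homogenized matrix $\bar a$. For $t\ge1$, the semigroups of $\nabla\cdot(a\nabla)$ and $\nabla\cdot(\bar a\nabla)$ differ by at most $Ct^{-1/2}$ as operators on $L^\infty$. The constant depends only on the dimension and the ellipticity.*

By scaling, we may take $\Lambda=1$ and $T=e^L$. Set

$$m=\lfloor L^{1/3}\rfloor,\quad K=2^m,\quad j=\lfloor\tfrac12\log_2\log L\rfloor,\quad h=j(2m+1),\quad\tau=L^{-2}.$$

A *mean tree* is a complete $K$-ary tree whose leaves carry values in $\mathcal I=[1,\min(\kappa,2)]$ and whose internal nodes are marked arithmetic or harmonic. The value $\Phi_u$ of an internal node $u$ is the corresponding mean of its children's values. Write $\Phi$ for the value of the root. Both means are monotone and homogeneous, so $\log\Phi$ is $1$-Lipschitz, in the supremum norm, as a function of the logarithms of the leaf values.

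**Proposition 6.** *To each mean tree of height $h$ one can associate a model in $\mathcal M(1)$ for which $|\alpha-e^{-\Phi}|=o(1/L)$, uniformly in the tree. For fixed markings, a coefficient evaluation can be answered by reading at most four leaves.*

*Proof.* Put $N=16^h$. Assign the unit square to the root and divide it into $(KN)^2$ equal squares. If the root is harmonic, assign every square in column $i$ to child $i\bmod K$. If it is arithmetic, use rows instead. Continue recursively within every square. The leaf values define a function $\gamma$ that is constant on squares of side $\delta=(KN)^{-h}$, and we extend it periodically.

Let $\tilde\gamma$ be its centered moving average over squares of side $\delta/N$. It depends on at most four leaves at each point, and equals $\gamma$ outside a fraction $2/N$ of the unit square. It is also $\ell_0$-Lipschitz, where $\ell_0=2N/\delta$. Take

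$$\rho=1,\qquad a(x)=\operatorname{diag}\big(\tilde\gamma(x_1/\ell_0,x_2/\ell_0),1,\dots,1\big).$$

Only the first two coordinates matter. Since $\log\ell_0=O(h^2)=o(L)$, Result 4 gives $|\alpha-e^{-\bar a_{11}}|\le C\ell_0/\sqrt T=o(1/L)$.

To compare $\bar a_{11}$ with $\Phi$, we construct Lipschitz functions $v,w$ on the unit square, starting from $v=x_1$ and $w=\Phi x_2$. Call a square assigned to $u$ *good* if, throughout it,

$$\nabla v=(p,0),\qquad\nabla w=(0,\Phi_up)$$

for some constant $p>0$. On a good square of side $s$, let $z(x)$ be $N/s$ times the distance to its boundary, truncated at $1$.

If $u$ is harmonic, consider the function of $x_1$ that vanishes at the left edge and has slope $p(\Phi_u/\Phi_i-1)$ on the columns of child $i$. It has period $s/N$ and is bounded by $ps/N$. Add $z$ times this function to $v$. If $u$ is arithmetic, add to $w$ the analogous product, using the function of $x_2$ with slopes $p(\Phi_i-\Phi_u)$.

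In either case, the subsquares on which $z=1$ are good, and $p$ at most doubles. The remaining subsquares occupy a fraction at most $4/N$, have gradients bounded by $Cp$, and are not modified further.

After $h$ stages, $v-x_1$ and $w-\Phi x_2$ vanish on the boundary of the unit square. Thus $Y=(\partial_2w,-\partial_1w)$ is a periodic divergence-free field with mean $(\Phi,0)$. With $\tilde a=\operatorname{diag}(\tilde\gamma,1)$, the difference $Y-\tilde a\nabla v$ is bounded by $C2^h$ and vanishes outside a set of measure $(4h+2)/N$.

Let $v_*$ solve the cell problem $\nabla\cdot(\tilde a\nabla v_*)=0$ with $v_*-x_1$ periodic. Then $\|\nabla v_*\|_2\le C$, and integration by parts gives

$$\bar a_{11}=\int\nabla v_*\cdot\tilde a\nabla v,\qquad\Phi=\int\nabla v_*\cdot Y.$$

Hence $|\bar a_{11}-\Phi|\le C2^h\sqrt{h/N}=o(1/L)$. □

A *block* is a mean tree of height $2m+1$ whose levels alternate between arithmetic and harmonic, beginning and ending with arithmetic. Given $\gamma_0,\gamma_1\in\mathcal I$, a bit string defines a block by placing $\gamma_b$ at each leaf whose bit is $b$.

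**Proposition 7.** *Let $L$ be large and $\eta=|\gamma_0-\gamma_1|\ge L^{-1/2}$. There are $\gamma_0',\gamma_1'\in\mathcal I$ with $|\gamma_0'-\gamma_1'|\ge c\eta^2$ such that the partial Boolean function*

$$F=b\quad\text{when}\quad|\log(\Phi/\gamma_b')|\le\tau$$

*satisfies $\mathsf R(F)\ge cm^{1/4}$.*

*Proof.* Call the parents of leaves *bottom nodes*. We define two laws on inputs by labeling the edges above the bottom nodes. Under $\mathbf P_0$, edges leaving arithmetic nodes carry independent fair signs, and all others carry $0$. Under $\mathbf P_1$, the signs are on the edges leaving harmonic nodes.

If the labels on the path to a bottom node sum to $S$, give its leaves independent bits with mean

$$\theta=\tfrac12+\tfrac14\sin(S/\sqrt m).$$

Under either law, $S$ is a sum of $m$ fair signs. Put

$$G=\gamma_0+\theta(\gamma_1-\gamma_0),\qquad\gamma_0'=\mathbf EG,\qquad\gamma_1'=1/\mathbf E(1/G).$$

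If $G'$ is an independent copy of $G$, then

$$\gamma_0'-\gamma_1'=\frac{\gamma_1'}2\,\mathbf E\frac{(G-G')^2}{GG'}\ge\frac14\mathbf{var}\,G\ge c\eta^2,$$

where the last step uses the central limit theorem. Since $\tau=o(\eta^2)$, the function $F$ is well defined.

We claim that $\mathbf P_b(F=b)=1-o(1)$. Define the *ideal value* of a node to be $\mathbf E(G\mid\cdot)$ under $\mathbf P_0$ and $1/\mathbf E(1/G\mid\cdot)$ under $\mathbf P_1$. Here $G$ refers to any fixed bottom node in its subtree, and we condition on the labels on the path from the root to the node. The ideal value of a leaf is its actual value.

A node whose outgoing labels are $0$ has the same ideal value as all its children. At any other internal node, the children's ideal values (or their reciprocals, at a harmonic node) are bounded and conditionally independent. Their conditional mean is the node's ideal value (or its reciprocal). By Hoeffding's inequality, the appropriate mean of the children's ideal values is within a factor $e^{\tau/(2m+1)}$ of the ideal value at every node, except with probability

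$$4K^{2m}\exp(-cK\tau^2/m^2)=o(1).$$

Adding the logarithmic errors over the levels proves the claim.

Now fix $n$ distinct leaves. The union of the paths to their parents consists of at most $2n$ unbranched segments. Along each segment, the numbers of signs under the two laws differ by at most one. We can thus couple the laws so that each of the $n$ values of $S$ changes by at most $2n$. Each $\theta$, and each $1-\theta$, then changes by a factor of at most $1+2n/\sqrt m$. The probabilities of any specified pattern of these $n$ bits therefore differ by a factor of at most $e^{2n^2/\sqrt m}$.

Each outcome of a deterministic decision tree of depth $n$ specifies a pattern of at most $n$ bits. The same ratio bound thus holds for the acceptance probabilities of any adaptive randomized algorithm reading at most $n$ bits. If the algorithm computes $F$, these probabilities are at least $2/3-o(1)$ under $\mathbf P_1$ and at most $1/3+o(1)$ under $\mathbf P_0$. Hence $n\ge cm^{1/4}$. □

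*Proof of Theorem 3.* Start from the endpoints of $\mathcal I$ and apply Proposition 7 repeatedly. This gives pairs $(\gamma_0^{(i)},\gamma_1^{(i)})$ and functions $F_i$ for $1\le i\le j$. The successive gaps are at least

$$e^{-C2^j}\ge e^{-C\sqrt{\log L}}\ge L^{-1/2},$$

so every application is valid. By Result 3, the function $F=F_j\circ\cdots\circ F_1$ satisfies

$$\mathsf R(F)\ge(cm^{1/8})^j\ge L^{c\log\log L}.$$

Stack $j$ layers of blocks to form a mean tree of height $h$. For an input in the domain of $F$, the logarithm of its root value is within $j\tau$ of $\log\gamma_F^{(j)}$. For the model of Proposition 6, $\alpha$ is therefore within $o(1/L)$ of $\exp(-\gamma_F^{(j)})$. The two possible values differ by at least $cL^{-1/2}$, so an estimate of $\alpha$ to within $1/L$ determines $F$.

Suppose that the algorithm makes at most $w$ evaluations on average for every model. Stop it if it attempts more than $12w$. By Markov's inequality, it still determines $F$ with probability at least $2/3$, and it reads at most $48w$ bits. Hence $48w\ge\mathsf R(F)$. □

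## 7 Discussion

For each $d\ge2$ and $\kappa>1$, Theorems 1 and 3 identify the cost of exact simulation over $\mathcal M(\Lambda)$ as $L^{\Theta(\log\log L)}$. On this scale, an exact sample is no more expensive than an unbiased estimate of bounded variance, or a biased estimate of accuracy $1/L$. This is consistent with the linear lower bound of Blanchet, Jin, and Liu (2026), whose class is not restricted to reversible models.

These are complexity results. The exponent in Theorem 1 is large and grows with $d$ and $\kappa$, and we do not claim that the algorithm is competitive at practical horizons. Our theorems cover finitely many observation times, but not general path functionals, unbounded potentials, or degenerate noise. It would be particularly interesting to know whether a similar speedup holds for driftless equations with a general matrix volatility, where the $L^2$ estimate behind (9) is no longer available.
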